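# Nonexpansiveness up to a change of time and a finite-dimensional ergodic theorem for continuous pseudo-monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a continuous pseudo-monotone operator on a closed convex subset of a Hilbert space. Suppose that $F$ is bounded on bounded sets and that its variational inequality problem has a solution. We show that the projected flow of $F$ exists, is unique, and is nonexpansive up to a change of time. On the whole space, the last property characterizes pseudo-monotonicity. In finite dimensions we prove a rigidity theorem: a trajectory either converges to a solution or winds onto the closure of an orbit of a one-parameter group of rotations centred at a solution. In the second case its means with respect to arc length converge to that solution, although its time means need not. This yields a finite-dimensional ergodic theorem for the classical projection method and its Mann and normal S-iterative forms, with vanishing step sizes and nonsummable effective steps. A run of finite length converges to a solution, and the length-weighted means of any other bounded run approach the solution set. No Lipschitz condition, line search or extragradient step is needed.

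**Keywords** Pseudo-monotone operator · Seed operator · Projection method · Mann iterative method · Nonlinear ergodic theorem · Fréchet distance · Variational inequality problem

**Mathematics Subject Classification** 47H05 · 47H25 · 47J20 · 47J26

## 1 Introduction

### 1.1 Asymptotic behaviour of nonexpansive flows

Three classical results describe the dynamics of a maximal monotone operator on a real Hilbert space $X$.

1. The operator generates a semigroup of nonexpansive mappings (Kōmura [18]; see also [8]).
2. The semigroup acts by isometries on its compact limit sets (Dafermos and Slemrod [13]).
3. If the operator has a zero, the time means of every trajectory converge weakly to a zero (Baillon and Brézis [2]).

Bruck [9] and Nemirovski and Yudin [22] obtained counterparts of the third result for explicit iterations. A general account of the passage from flows to approximating sequences is given by Alvarez and Peypouquet [1].

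### 1.2 Variational inequality problems

Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\to X$. The problem $\mathrm{VI}(C,F)$ asks for a point $z\in C$ with
$$\langle Fz,y-z\rangle\ge 0\quad\text{for all } y\in C.$$
Its solution set $\Omega$ is the fixed point set of $S_\lambda=P_C(I-\lambda F)$ for every $\lambda>0$. Following Sahu [23], we call $S_\lambda$ the *seed operator*. The Mann iteration of this operator is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nS_{\lambda_n}x_n,\qquad x_0\in C,\quad \alpha_n\in(0,1],\quad \lambda_n>0. \tag{1}$$
For $\alpha_n=1$ this is the projection method. The normal S-iteration
$$x_{n+1}=S_{\lambda_n}[(1-\alpha_n)x_n+\alpha_nS_{\lambda_n}x_n]$$
is also of the form (1) once its intermediate points are listed.

A rotation of the plane shows that (1) need not converge. For monotone $F$, averaging the iterates with the step sizes as weights repairs this [9]. For pseudo-monotone $F$, two other remedies are customary.

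The first is to strengthen the hypothesis, for instance to the cut property enjoyed by paramonotone and pseudo-monotone$_*$ operators [3, 12]. The second is to add a correction step, as in the methods of Korpelevich [19], Tseng [25] and Censor, Gibali and Reich [10]. See also [7], and see [24] for a line search method that needs only continuity. Sahu [23] unified the three extragradient methods by replacing the seed operator with a strongly quasi-nonexpansive algorithmic operator.

### 1.3 Observations

- **(O1)** Apart from demiclosedness, which is automatic in finite dimensions, the convergence theory of [23] uses pseudo-monotonicity only to compare a point with a solution. The operators it produces are therefore only quasi-nonexpansive.
- **(O2)** Multiplication by a positive function preserves pseudo-monotonicity, as in [23, Example 5.2], and changes the speed along trajectories. This destroys both nonexpansiveness and the usual ergodic theorem (Examples 5.1 and 5.2).

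These observations suggest two questions.

- **(Q1)** Does pseudo-monotonicity correspond to a nonexpansiveness property for arbitrary pairs of points?
- **(Q2)** In which ways can the seed iteration (1) fail, and does some average of its iterates still solve the problem?

### 1.4 Contributions

Assume that $F$ is continuous, pseudo-monotone and bounded on bounded sets, and that $\Omega\neq\emptyset$. We prove a counterpart of each result in Section 1.1.

1. In every Hilbert space the projected flow is well defined, and the Fréchet distance between two trajectories equals the distance between their initial points (Theorem 3.1). For $C=X$ the converse holds (Theorem 3.2).
2. In finite dimensions, the limit set of a trajectory is a solution or the closure of an orbit of rotations about a solution (Proposition 3.3 and Theorem 3.3).
3. In finite dimensions, means with respect to arc length approach $\Omega$ whenever the length is infinite. This holds for trajectories, and for bounded runs of (1) with $\lambda_n\to0$ and $\sum\alpha_n\lambda_n=\infty$ (Theorems 3.3 and 4.1). Proposition 4.1 gives an approximate version for small constant steps.

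The second and third results fail if one assumes only the comparison with solutions mentioned in (O1); see Example 5.3.

Several earlier ideas are close to ours. For a smooth field without zeros on an open convex set, pseudo-monotonicity means that $\langle F'(x)h,h\rangle\ge0$ for $h\perp Fx$ [11]. This is the nonstrict form of the orbital stability condition of Borg [6] and Hartman and Olech [16]. Theorem 3.1 is a global, nonsmooth and constrained version of that principle. For gradient fields, the comparison of two descent curves at equal levels is familiar from sweeping processes [21] and quasi-convex families [20].

Bianchi, Hadjisavvas and Schaible [5] showed that if both $F$ and $-F$ are pseudo-monotone on all of $\mathbb R^d$, then $F$ is a positive multiple of a skew affine map. We prove the local version that we need. The main new step is to show that a single nontrivial limit set forces this two-sided property near a solution, within the affine hull of the limit set. We know of no earlier ergodic theorem for the projection method that covers all continuous pseudo-monotone operators on $\mathbb R^d$.

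### 1.5 Organization of the paper

Section 2 collects preliminaries. Section 3 studies the flow, and Section 4 applies the results to (1). Section 5 contains examples and Section 6 lists open problems. The longer proofs are in the appendices.

## 2 Mathematical preliminaries

For $x,y\in C$, put
$$b(x,y)=\langle Fx,y-x\rangle .$$
The operator $F$ is *pseudo-monotone* [17] if either of the following equivalent implications holds for all $x,y\in C$:
$$b(x,y)\ge0\ \Rightarrow\ b(y,x)\le0,\qquad\qquad b(x,y)>0\ \Rightarrow\ b(y,x)<0. \tag{2}$$

Except in Theorem 3.2 and Section 5, we assume:

**(H)** $F:C\to X$ is norm continuous, pseudo-monotone and bounded on bounded sets, and $\Omega\ne\emptyset$.

The boundedness requirement is condition $(\mathcal B)$ of [23]. It is automatic in finite dimensions.

**Lemma 2.1** (see [14, 15, 17]) *The following hold:*

(a) *If $K\subseteq C$ is closed and convex, then $z\in K$ solves $\mathrm{VI}(K,F)$ if and only if $b(y,z)\le0$ for all $y\in K$. In particular, $\Omega$ is closed and convex.*

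(b) *A variational inequality problem with a continuous operator on a nonempty compact convex subset of $\mathbb R^d$ has a solution.*

(c) *For $x\in C$, the function $\lambda\mapsto\|x-S_\lambda x\|/\lambda$ is nonincreasing.*

We also use the elementary properties of projections and of Chebyshev centres; see [4].

**Definition 2.1** A *trajectory* is a locally Lipschitz curve $\gamma$ in $C$, defined on an interval, such that
$$\|\gamma(t)-q\|^2-\|\gamma(s)-q\|^2\le2\int_s^t b(\gamma(r),q)\,dr\quad\text{for all } s\le t,\ q\in C. \tag{3}$$

Equivalently, at almost every time,
$$\langle\dot\gamma+F\gamma,\,q-\gamma\rangle\ge0\quad\text{for all } q\in C. \tag{4}$$
This is the projected flow $-\dot\gamma\in F\gamma+N_C(\gamma)$. Taking $q=\gamma(t\pm\delta)$ in (4) and letting $\delta\to0$ gives
$$\|\dot\gamma\|^2=-\langle F\gamma,\dot\gamma\rangle,\qquad\text{and hence}\qquad\|\dot\gamma\|\le\|F\gamma\|. \tag{5}$$

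By (3) and Lemma 2.1(a), the distance from $\gamma(t)$ to any solution is nonincreasing. Thus trajectories are bounded and Lipschitz forward in time. If $\gamma(t)\to z$ as $t\to\infty$, then (3) on $[s,s+1]$ shows that $z\in\Omega$.

A sequence generated by (1) is called a *run*. Its *effective steps* are $h_n=\alpha_n\lambda_n$, and its *mesh* is $\sup_n\lambda_n$. Its *polygon* is the piecewise affine curve that passes through $x_n$ at time $t_n=\sum_{k<n}h_k$.

**Lemma 2.2** *Every run satisfies, for all $q\in C$,*
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+2h_nb(x_n,q)+h_n\lambda_n\|Fx_n\|^2, \tag{6}$$
$$\|x_{n+1}-x_n\|^2\le-h_n\langle Fx_n,x_{n+1}-x_n\rangle, \tag{7}$$
$$\|x_{n+1}-x_n\|\ge h_n\|x_n-S_1x_n\|\quad\text{if }\lambda_n\le1. \tag{8}$$

*Proof* For (6), expand $\|S_\lambda x-q\|^2\le\|x-\lambda Fx-q\|^2$ and use the convexity of the squared norm. The projection inequality tested at $x\in C$ gives $\|S_\lambda x-x\|^2\le-\lambda\langle Fx,S_\lambda x-x\rangle$, which yields (7). Lemma 2.1(c) gives (8). ∎

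**Lemma 2.3** *Let $\pi_j:[0,T]\to C$ be trajectories, or polygons with meshes tending to zero, and let $\{\pi_j(0)\}$ be bounded.*

(a) *For large $j$, the curves $\pi_j$ are uniformly bounded and have a common Lipschitz constant.*

(b) *If $\pi_j\to\gamma$ uniformly, then $\gamma$ is a trajectory and $\dot\pi_j\to\dot\gamma$ strongly in $L^2(0,T;X)$.*

The proof is in Appendix-I.

## 3 The flow of a pseudo-monotone operator and its asymptotic analysis

### 3.1 Nonexpansiveness up to a change of time

**Definition 3.1** The *Fréchet distance* between curves $\gamma_1,\gamma_2:[0,\infty)\to X$ is
$$d_{\mathcal F}(\gamma_1,\gamma_2)=\inf_{s,t}\ \sup_{r\ge0}\|\gamma_1(s(r))-\gamma_2(t(r))\|,$$
where $s$ and $t$ range over the continuous nondecreasing maps of $[0,\infty)$ onto itself.

By (2), at least one of two points can follow the flow without, to first order, moving away from the other. The next lemma ensures that neither point has to wait forever.

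**Lemma 3.1** *Let $\gamma:[0,\infty)\to C$ be a trajectory and $q\in C$. Then $\liminf_{t\to\infty}b(q,\gamma(t))\le0$.*

*Proof* Suppose that $b(q,\gamma(t))\ge\eta>0$ for $t\ge T$. Since $\gamma$ is bounded and $F$ is continuous at $q$, there is $\theta\in(0,1)$ such that the points $q_s=(1-\theta)q+\theta\gamma(s)$ satisfy $b(q_s,\gamma(t))>0$ for all $s,t\ge T$. By (2) and (3), the distances from $\gamma(t)$ to $q$ and to each $q_s$ are nonincreasing on $[T,\infty)$.

The identity
$$\|y-q_s\|^2=(1-\theta)\|y-q\|^2+\theta\|y-\gamma(s)\|^2-\theta(1-\theta)\|q-\gamma(s)\|^2$$
now gives, for $t\ge s\ge T$,
$$\theta\|\gamma(t)-\gamma(s)\|^2\le(1-\theta)\big(\|\gamma(s)-q\|^2-\|\gamma(t)-q\|^2\big).$$
Hence $\gamma(t)$ converges in norm, and its limit $z$ lies in $\Omega$. But $b(q,z)\ge\eta$, contrary to Lemma 2.1(a). ∎

**Proposition 3.1** *Any two trajectories on $[0,\infty)$ satisfy $d_{\mathcal F}(\gamma_1,\gamma_2)=\|\gamma_1(0)-\gamma_2(0)\|$.*

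*Proof* The inequality $\ge$ is clear. Put
$$D(s,t)=\|\gamma_1(s)-\gamma_2(t)\|^2,\qquad \beta(s,t)=b(\gamma_2(t),\gamma_1(s)).$$
Fix $(s_0,t_0)$ and $\eta>0$. Since $\gamma_1$ is bounded, there is an integer $N$ such that $|\beta(s,t)-\beta(s,t')|\le\eta/2$ for all $s\ge 0$ and all $t,t'\in[t_0,t_0+1]$ with $|t-t'|\le1/N$.

Starting from $(s_0,t_0)$, perform the following two moves $N$ times.

(i) Increase $s$ until $\beta(s,t)\le\eta/2$ for the first time. By Lemma 3.1 this takes a finite, possibly zero, time. During the move $b(\gamma_1(s),\gamma_2(t))<0$ by (2), so $D$ does not increase.

(ii) Increase $t$ by $1/N$. During the move $\beta\le\eta$, so $D$ increases by at most $2\eta/N$.

This gives a monotone path that advances $t$ by $1$ and along which $D\le D(s_0,t_0)+2\eta$. By symmetry, there is also such a path that advances $s$ by $1$.

Start at $(0,0)$ and concatenate paths of the two kinds alternately, using $\eta=2^{-k}\varepsilon$ for the $k$th path. Both coordinates tend to infinity, and $D\le D(0,0)+2\varepsilon$ throughout. ∎

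Continuity alone gives neither existence of trajectories in infinite dimensions nor uniqueness in finite dimensions. The same method of moving one point at a time supplies both.

**Proposition 3.2** *Every $x\in C$ is the initial point of exactly one trajectory $\gamma_x:[0,\infty)\to C$.*

The proof is in Appendix-II. Propositions 3.1 and 3.2 together give our first theorem.

**Theorem 3.1** *Let $X$ be a real Hilbert space and assume (H). Then the projected flow of $F$ exists for all $t\ge0$, is unique, and satisfies*
$$d_{\mathcal F}(\gamma_x,\gamma_y)=\|x-y\|\quad\text{for all } x,y\in C.$$

The following converse completes the answer to (Q1).

**Theorem 3.2** *Let $F:X\to X$ be continuous. Suppose that every point is the initial point of a solution of $\dot\gamma=-F\gamma$ on $[0,\infty)$, and that any two such solutions satisfy $d_{\mathcal F}(\gamma_1,\gamma_2)\le\|\gamma_1(0)-\gamma_2(0)\|$. Then $F$ is pseudo-monotone.*

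*Proof* Suppose that $b(x,y)\ge0$ and $b(y,x)>0$. If $Fx=0$, a solution starting at $y$ initially moves away from the constant solution $x$, which is impossible.

If $Fx\ne0$, replace $y$ by $y+\varepsilon Fx$, so that both $b(x,y)$ and $b(y,x)$ are positive. Let $\gamma_1,\gamma_2$ start at $x,y$. The $C^1$ function $D(s,t)=\|\gamma_1(s)-\gamma_2(t)\|^2$ has positive partial derivatives at $(0,0)$. For small $\delta>0$, its minimum on the segment $s+t=\delta$ therefore exceeds $D(0,0)$. Every pair of time changes meets this segment, a contradiction. ∎

### 3.2 Rigidity of minimal sets

**From here to the end of Section 4, $X$ is finite-dimensional.** Lemma 2.3, uniqueness and the Arzelà–Ascoli theorem give the following.

**Corollary 3.1** *Let $\pi_j:[0,\infty)\to C$ be trajectories, or polygons with meshes tending to zero, and let $\pi_j(0)\to x$. Then, on every bounded interval, $\pi_j\to\gamma_x$ uniformly and $\dot\pi_j\to\dot\gamma_x$ in $L^2$.*

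In particular, $\Phi_tx=\gamma_x(t)$ defines a continuous semiflow. A nonempty compact set $\Lambda\subseteq C$ is *invariant* if $\Phi_t\Lambda\subseteq\Lambda$ for all $t\ge0$. It is *minimal* if it is invariant and has no proper invariant subset.

By Zorn's lemma, every invariant set contains a minimal one. If $\Lambda$ is minimal, then $\Phi_1\Lambda=\Lambda$, and every trajectory starting in $\Lambda$ is dense in $\Lambda$.

**Lemma 3.2** *Let $\Lambda$ be invariant, $y\in C$, and $p$ a point of $\Lambda$ nearest to $y$. Then $b(y,p)\le0$. If $\Lambda$ is minimal, the same holds for every point of $\Lambda$ farthest from $y$.*

*Proof* For a nearest point, (3) gives $\int_0^tb(\gamma_p(r),y)\,dr\ge0$ for all $t>0$. For a farthest point, write $p=\gamma_{p'}(1)$ with $p'\in\Lambda$. Then (3) gives $\int_s^1b(\gamma_{p'}(r),y)\,dr\ge0$ for $0\le s<1$. In both cases $b(p,y)\ge0$, and (2) applies. ∎

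The *centre* of a compact set is the centre of the smallest closed ball containing it. It is unique and lies in the convex hull of the set.

**Proposition 3.3** *Let $\Lambda$ be a minimal set with centre $c$ and convex hull $K$.*

(a) *We have $K\cap\Omega=\{c\}$, and each solution is equidistant from all points of $\Lambda$.*

*Suppose further that $\Lambda\ne\{c\}$, and put $V=\operatorname{span}(\Lambda-c)$. Then there are an invertible skew-symmetric linear map $A:V\to V$ and an open ball $B\subseteq K$ of the affine space $c+V$, centred at $c$, with the following properties.*

(b) *For every $x\in\Lambda\cup B$, we have $P_VFx=g(x)A(x-c)$ with $g(x)>0$.*

(c) *Every trajectory in $\Lambda$ satisfies $\dot\gamma=-g(\gamma)A(\gamma-c)$, and*
$$\Lambda=\overline{\{c+e^{-\tau A}(p-c):\tau\ge0\}}\quad\text{for every } p\in\Lambda. \tag{9}$$

The proof is in Appendix-III. It rests on two opposing facts. Pseudo-monotonicity forces the normalized field $P_VF/\|P_VF\|$ to have nonnegative divergence in the sense of distributions. On the other hand, the distance to $\Lambda$ has a strict local maximum at $c$ within $c+V$, and Lemma 3.2 prevents the flow from moving towards that maximum. The divergence must therefore vanish near $c$, and this forces $P_VF$ to be a rescaled rotation field there.

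### 3.3 The ergodic theorem

Let $\omega(x)$ be the set of cluster points of $\gamma_x(t)$ as $t\to\infty$, and let $Qx$ be its centre.

**Theorem 3.3** *Let $X$ be finite-dimensional and assume (H). For every $x\in C$, the set $\omega(x)$ is minimal, and exactly one of the following holds:*

(a) *$\gamma_x(t)$ converges to the solution $Qx$.*

(b) *$\omega(x)$ is a nontrivial set of the form (9) with $c=Qx\in\Omega$, the trajectory has infinite length, and*
$$\lim_{T\to\infty}\frac{\int_0^T\|\dot\gamma_x(t)\|\,\gamma_x(t)\,dt}{\int_0^T\|\dot\gamma_x(t)\|\,dt}=Qx. \tag{10}$$

*Moreover, $Q$ is a nonexpansive retraction of $C$ onto $\Omega$.*

*Proof* Write $\gamma=\gamma_x$. The set $\omega(x)$ is invariant, so it contains a minimal set $\Lambda$. By Theorem 3.1, $\operatorname{dist}(\gamma(t),\Lambda)$ is nonincreasing. Its lower limit is zero, and hence $\omega(x)=\Lambda$. If $\Lambda$ is a point, (a) holds.

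Otherwise apply Proposition 3.3, and translate so that $c=0$. By (9), $\|Ap\|$ has a constant value $a>0$ on $\Lambda$. The function $g=\|P_VF\|/a$ is continuous and positive there. For trajectories in $\Lambda$ we have $\|\dot\gamma_p\|=a\,g(\gamma_p)$, and therefore
$$\|\dot\gamma_p\|\,\gamma_p=-aA^{-1}\dot\gamma_p.$$

Put $u=\|\dot\gamma\|\gamma+aA^{-1}P_V\dot\gamma$. Every sequence of times tending to infinity has a subsequence along which $\gamma$ converges to a point of $\Lambda$. Corollary 3.1 thus gives
$$\int_t^{t+1}\|u\|\,dr\to0,\qquad \liminf_{t\to\infty}\int_t^{t+1}\|\dot\gamma\|\,dr\ge a\min_\Lambda g>0.$$
Since $\gamma$ is bounded, the numerator in (10) is $o(T)$, while the denominator grows at least linearly. This proves (b).

Clearly $Q$ fixes each solution. Let $c_1=Qx$ and $c_2=Qy$. Each of these two solutions is equidistant from the points of $\omega(x)$. Hence $\langle c_1-c_2,\cdot\rangle$ is constant on the convex hull of $\omega(x)$, which contains $c_1$. The same argument applies to $\omega(y)$ and $c_2$. Thus
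$$\langle c_1-c_2,p_1-p_2\rangle=\|c_1-c_2\|^2\quad\text{for all } p_1\in\omega(x),\ p_2\in\omega(y).$$
For each $\varepsilon>0$, Theorem 3.1 provides such a pair with $\|p_1-p_2\|\le\|x-y\|+\varepsilon$. Therefore $\|Qx-Qy\|\le\|x-y\|$. ∎

## 4 Applications

### 4.1 Applications to the seed iteration with averaging

For a run of (1), define the step lengths, the total length and the length-weighted mean by
$$w_k=\|x_{k+1}-x_k\|,\qquad \ell_n=\sum_{k<n}w_k,\qquad \bar x_n=\frac1{\ell_n}\sum_{k<n}w_kx_k\quad(\ell_n>0).$$
The first result is uniform in the initial point and the parameters. In particular, it covers small constant steps.

**Proposition 4.1** *Let $D\subseteq C$ be compact and $\varepsilon>0$. There are $\bar\lambda>0$ and $M_\varepsilon<\infty$, depending only on $F$, $C$, $D$ and $\varepsilon$, such that every run $x_0,\dots,x_n$ in $D$ with mesh at most $\bar\lambda$ and $\ell_n>0$ satisfies*
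$$\operatorname{dist}(\bar x_n,\Omega)\le\varepsilon+\frac{M_\varepsilon}{\ell_n}.$$

The proof is in Appendix-IV. We can now answer (Q2) for vanishing steps.

**Theorem 4.1** *Let $X$ be finite-dimensional, and let $F:C\to X$ be continuous and pseudo-monotone with $\Omega\ne\emptyset$. Let $\{x_n\}$ be a bounded run of (1) with $\lambda_n\to0$ and $\sum h_n=\infty$.*

(a) *If $\{\ell_n\}$ is bounded, then $\{x_n\}$ converges to a solution.*

(b) *If $\ell_n\to\infty$, then $\operatorname{dist}(\bar x_n,\Omega)\to0$.*

(c) *Suppose that $E:=\sum h_n\lambda_n\|Fx_n\|^2<\infty$. Then the cluster set of $\{x_n\}$ is either a single solution $c$ or a set of the form (9) centred at a solution $c$. Moreover, $\|c-Qx_0\|\le\sqrt E$, and $\bar x_n\to c$ if $\ell_n\to\infty$.*

*Proof* (a) The run converges to some $z\in C$. By (8) and $\sum h_n=\infty$, we have $z=S_1z$.

(b) Apply Proposition 4.1 to a tail on which $\lambda_n\le\bar\lambda$. Omitting finitely many terms changes $\bar x_n$ by $O(1/\ell_n)$, and $\varepsilon$ is arbitrary.

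(c) For every invariant set $\Gamma$, Lemma 3.2 and (6) give
$$\operatorname{dist}(x_{n+1},\Gamma)^2\le\operatorname{dist}(x_n,\Gamma)^2+h_n\lambda_n\|Fx_n\|^2. \tag{11}$$
By Corollary 3.1, the cluster set is invariant, so it contains a minimal set $\Lambda$ with some centre $c$. By (11), $\operatorname{dist}(x_n,\Lambda)$ converges, necessarily to zero. Thus $\Lambda$ is the whole cluster set, and Proposition 3.3 describes it. If $\ell_n\to\infty$, then by (b) every cluster point of $\{\bar x_n\}$ lies in $\operatorname{conv}\Lambda\cap\Omega=\{c\}$.

Finally, apply (11) to the closure $\Gamma$ of $\gamma_{x_0}([0,\infty))$. For $p\in\Lambda$ it yields $y\in\Gamma$ with $\|p-y\|\le\sqrt E$. Since $Qp=c$ and $Qy=Qx_0$, the estimate follows from the nonexpansiveness of $Q$. ∎

**Remark 4.1** (i) Suppose that $\inf\alpha_n>0$ and
$$\lambda_n=\frac{\beta_n}{\max\{1,\|Fx_n\|\}},\qquad \beta_n>0,\quad\sum\beta_n=\infty,\quad\sum\beta_n^2<\infty.$$
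Then $E<\infty$, and the run is bounded by (6). Hence all the hypotheses of Theorem 4.1(c) on the run hold.

(ii) Under the hypotheses of (c), the means with weights $w_k+h_k/t_{k+1}$ converge to $c$ whether the length is finite or not. Indeed, these weights have infinite sum, which settles the case $x_n\to c$. In the other case the cluster set misses $\Omega$, so (8) gives $h_k/t_{k+1}=o(w_k)$.

### 4.2 Applications to convergence without averaging

A *vortex* of $F$ is a two-dimensional open disc in $C$, centred at a solution $c$, with the following property. At every other point $x$ of the disc, the component of $Fx$ in the plane of the disc is nonzero and orthogonal to $x-c$.

**Theorem 4.2** *Let $X$ be finite-dimensional, assume (H), and suppose that $F$ has no vortex. Then every trajectory converges to a solution, and so does every run satisfying the hypotheses of Theorem 4.1(c).*

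*Proof* Otherwise there is a minimal set that is not a point. The invertible skew-symmetric map $A$ of Proposition 3.3 has an invariant plane $W$. By Proposition 3.3(b), $B\cap(c+W)$ is a vortex. ∎

**Remark 4.2** Every failure of convergence in this setting thus contains a rescaled copy of the standard planar counterexample. The cut property of [12] requires every $x\in C$ with $\langle Fx,x-c\rangle=0$ for some $c\in\Omega$ to be a solution. It excludes vortices, but is strictly stronger. For example, $F(x_1,x_2)=(x_1-x_2,x_1)$ on $\mathbb R^2$ has neither the cut property nor a vortex.

## 5 Examples

We regard $\mathbb C$ and $\mathbb C^2$ as real Euclidean spaces.

**Example 5.1** (The change of time is necessary.) Let $C$ be the closed unit disc and $Fx=-i(1+|x|^2)x$. This is a positive multiple of a monotone operator, so it is pseudo-monotone. The trajectories are $\gamma_x(t)=e^{i(1+|x|^2)t}x$. Two arbitrarily close nonzero points of different moduli are on opposite sides of the origin at some later time.

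**Example 5.2** (The usual means fail.) On the same disc, let $Fx=-ix/(2+\operatorname{Re}x)$. This operator is Lipschitz and pseudo-monotone, and $\Omega=\{0\}$. On the unit circle the flow is $\dot\theta=1/(2+\cos\theta)$. Its time means converge to
$$\frac{\int_0^{2\pi}e^{i\theta}(2+\cos\theta)\,d\theta}{\int_0^{2\pi}(2+\cos\theta)\,d\theta}=\frac14\notin\Omega.$$

The projection method started on the unit circle stays there, with
$$\theta_{n+1}-\theta_n=\arctan\frac{\lambda_n}{2+\cos\theta_n}.$$
If $\lambda_n\to0$ and $\sum\lambda_n=\infty$, comparison with Riemann sums shows that the means $\sum_{k<n}\lambda_kx_k/\sum_{k<n}\lambda_k$ also converge to $1/4$. The means $\bar x_n$ converge to $0$.

**Example 5.3** (Comparison with solutions is not enough.) Let $C=\mathbb C^2$ and $a=(0,\tfrac12)$. Define
$$Hx=i(x-\|x\|a),\qquad Fx=Hx-\frac{\langle Hx,x\rangle}{\|x\|^2}\,x\quad(x\ne0),\qquad F0=0.$$
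This map is positively homogeneous and smooth away from $0$, and hence Lipschitz. Since $\langle Fx,ix\rangle\ge\|x\|^2/2$, we have $\Omega=\{0\}$. Also $b(x,0)=0$ for all $x$, so the comparison with solutions in (O1) holds.

Nevertheless, $\gamma(t)=(\tfrac{\sqrt3}2e^{-it},\tfrac12)$ is a trajectory. The centre of this circle and the limit of its arc length means both equal $a\notin\Omega$.

## 6 Concluding remarks and further research

Pseudo-monotonicity restricts the direction of an operator and leaves its size free. Accordingly, the classical theorems survive once they are stated without reference to time. Under (H), the flow is nonexpansive in the Fréchet distance in any Hilbert space. In finite dimensions its limit sets are rigid, and arc length replaces time in the ergodic theorem.

Our proof of Proposition 3.3 uses Lebesgue measure, and we do not know whether Theorem 3.3 extends to precompact trajectories in infinite dimensions. Proposition 4.1 is proved by compactness and gives no explicit rate. The inertial iterations of [23] are not treated here.

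## Appendix-I: Proof of Lemma 2.3

(a) For trajectories, this follows from (5) and the monotonicity of the distance to a solution.

For polygons with meshes $\mu_j$, fix $z\in\Omega$ and $R\ge\sup_j\|\pi_j(0)-z\|$. Let $M$ bound $\|F\|$ on $C\cap\bar B(z,R+1)$. Once $\mu_j(T+\mu_j)M^2\le1$, induction in (6) gives
$$\|x_n-z\|^2\le R^2+\mu_jM^2t_n\le R^2+1\quad\text{whenever } t_n\le T+\mu_j.$$
By (7), $\|\dot\pi_j\|\le M$.

(b) For a polygon, let $\hat\pi_j$ be the step function equal to $x_n$ on $[t_n,t_{n+1})$. For a trajectory, let $\hat\pi_j=\pi_j$. Then $\hat\pi_j\to\gamma$ uniformly. Since $\gamma([0,T])$ is compact, also $F\hat\pi_j\to F\gamma$ uniformly. Passing to the limit in (3), or in sums of (6), shows that $\gamma$ is a trajectory.

The derivatives $\dot\pi_j$ are uniformly bounded, so they converge weakly in $L^2$ to $\dot\gamma$. By (5) or (7), $\|\dot\pi_j\|^2\le-\langle F\hat\pi_j,\dot\pi_j\rangle$. Therefore
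$$\limsup_j\int_0^T\|\dot\pi_j\|^2\,dt\le-\int_0^T\langle F\gamma,\dot\gamma\rangle\,dt=\int_0^T\|\dot\gamma\|^2\,dt,$$
and the convergence is strong. ∎

## Appendix-II: Proof of Proposition 3.2

If $x\in\Omega$, the constant curve is a trajectory. It is the only one starting at $x$, because the distance to $x$ cannot increase.

Let $x\notin\Omega$, and choose $q\in C$ with $b(x,q)<0$. There are $r,\eta,M>0$ such that
$$b(y,q)\le-\eta\quad\text{and}\quad\|Fy\|\le M\qquad\text{for } y\in U:=C\cap\bar B(x,r).$$
Put $T=r/(2M)$ and $\chi(y)=\|x-q\|^2-\|y-q\|^2$. Let $\kappa>0$ be a Lipschitz constant of $\chi$ on $U$. We use $\chi$ to measure progress along curves starting at $x$.

*Local existence.* Run (1) from $x$ with $\alpha_n=1$ and a constant step $\lambda\le\min\{T,\eta/M^2\}$. By (6) and (7), for $n\lambda\le2T$ we have
$$x_n\in U,\qquad\|x_{n+1}-x_n\|\le\lambda M,\qquad\chi(x_{n+1})\ge\chi(x_n)+\lambda\eta.$$
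Stop at the first index $N$ with $\chi(x_N)\ge\eta T$. Then
$$T_0:=\frac{\eta T}{\kappa M}\le N\lambda\le2T.$$
Write $Z_\lambda=\{x_0,\dots,x_N\}$.

Consider two such stopped runs $\{x_i\}$ and $\{x'_j\}$, with steps $\lambda$ and $\mu\le\lambda$. Start at $(i,j)=(0,0)$. If $b(x_i,x_j')\le0$, increase $i$ by one. Otherwise $b(x'_j,x_i)<0$ by (2), and we increase $j$ by one. Stop as soon as one of the runs reaches its last index. By (6), every visited pair satisfies
$$\|x_i-x_j'\|^2\le2T(\lambda+\mu)M^2\le\delta^2,\qquad\delta:=2M\sqrt{T\lambda}.$$

At the last pair, both points satisfy $\chi\ge\eta T-\kappa\delta$. The unfinished run therefore ends within a further time $\kappa\delta/\eta+\lambda$. Hence the Hausdorff distance between $Z_\lambda$ and $Z_\mu$ is at most
$$\delta+M(\kappa\delta/\eta+\lambda),$$
which tends to zero with $\lambda$.

It follows that the union of the finite sets $Z_{1/k}$, over large $k$, is totally bounded. Its closed convex hull is compact and contains the corresponding polygons. By the Arzelà–Ascoli theorem and Lemma 2.3, a subsequence of the polygons converges on $[0,T_0]$ to a trajectory starting at $x$.

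*Global existence.* A maximal trajectory starting at $x$ is bounded and Lipschitz. If its interval of definition were bounded, it would have a limit at the right endpoint. Local existence would then extend it, a contradiction.

*Uniqueness.* It suffices to show that two trajectories $\gamma_1,\gamma_2:[0,\infty)\to C$ starting at $x$ agree near $t=0$. On $[0,2T]$ both stay in $U$, and
$$2\eta\le\frac{d}{dt}\chi(\gamma_i(t))\le\kappa M\quad\text{a.e.}$$
For $\theta\in[0,2\eta T]$, let $\tau_i(\theta)\in[0,T]$ be the time at which $\chi(\gamma_i)=\theta$. The maps $\tau_i$ are bi-Lipschitz. Put $\Gamma_i=\gamma_i\circ\tau_i$.

By Proposition 3.1, for each $\varepsilon>0$ there are time changes that keep the two curves within distance $\varepsilon$. Let $\kappa\varepsilon<2\eta T$. Since $\chi(\gamma_2(2T))\ge4\eta T$, the time of $\gamma_2$ cannot reach $2T$ while that of $\gamma_1$ is at most $\tau_1(\theta)$. Letting $\varepsilon\to0$ shows that $\Gamma_1(\theta)\in\gamma_2([0,2T])$. Comparing values of $\chi$ gives $\Gamma_1=\Gamma_2=:\Gamma$.

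By (5) and the chain rule,
$$\|\Gamma'\|^2=-\tau_i'\,\langle F\Gamma,\Gamma'\rangle\quad\text{a.e.},\qquad i=1,2.$$
Since $\chi(\Gamma(\theta))=\theta$, we have $\Gamma'\ne0$ a.e. Hence $\tau_1=\tau_2$, and the trajectories agree near $0$. ∎

## Appendix-III: Proof of Proposition 3.3

**Step 1: the centre is a solution.** The function $R(t)=\max_{p\in\Lambda}\|\gamma_c(t)-p\|^2$ is locally Lipschitz. If $p$ is farthest from $\gamma_c(t)$ and $s<t$, then (3) gives
$$R(t)-R(s)\le2\int_s^tb(\gamma_c(r),p)\,dr.$$
By Lemma 3.2, $R'\le0$ a.e. Since $c$ is the unique minimizer of $y\mapsto\max_{p\in\Lambda}\|y-p\|^2$, the trajectory $\gamma_c$ is constant. Thus $c\in\Omega$.

Let $z$ solve either $\mathrm{VI}(C,F)$ or $\mathrm{VI}(K,F)$. Then $b(p,z)\le0$ for $p\in\Lambda$. By (3), the points of $\Lambda$ nearest to $z$ form an invariant set. By minimality, $z$ is equidistant from all points of $\Lambda$.

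Translate so that $c=0$. If $z$ solves $\mathrm{VI}(K,F)$, then $\Lambda$ lies on a sphere about $0$ and on a sphere about $z$. So $\langle z,\cdot\rangle$ is constant on $K$. Since $K$ contains $0$ and $z$, we get $z=0$. We have shown that
$$0\text{ is the only solution of }\mathrm{VI}(K,F), \tag{12}$$
and (a) follows.

Now let $\Lambda\ne\{0\}$, and put $G=P_VF$ on $K$. For $x,y\in K$ we have $b(x,y)=\langle Gx,y-x\rangle$. Every $p\in\Lambda$ is nearest to $0$, so Lemma 3.2 and $0\in\Omega$ give $b(0,p)=0$. Hence $G0=0$. By (12), $G$ has no other zero in $K$.

Applying (3) with $q=0$ to $\gamma_p$ gives $b(p,0)\ge0$. Lemma 2.1(a) gives the opposite inequality, so
$$\langle Gp,p\rangle=0\quad\text{for all } p\in\Lambda. \tag{13}$$

Put $\sigma(y)=\max_{p\in\Lambda}\langle y,p\rangle$. Since $\Lambda$ lies on a sphere about $0$, this maximum is attained exactly at the points of $\Lambda$ nearest to $y$.

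**Step 2: $0$ is an interior point of $K$ in $V$.** Suppose not. Then there is a unit vector $e\in V$ with $\langle e,p\rangle\ge0$ on $\Lambda$, and the inequality is strict for some $p$.

The function $\sigma$ is positive at every nonzero point of the closed cone generated by $K$, because this cone meets its polar only at $0$. By compactness, there is $\delta>0$ with $\sigma(y)\ge2\delta\|y\|$ on $K$.

For each $\varepsilon>0$, Lemma 2.1(b) gives $z_\varepsilon\in K$ such that
$$b(z_\varepsilon,y)\ge\varepsilon\langle z_\varepsilon+\delta e,\,y-z_\varepsilon\rangle\quad\text{for all } y\in K. \tag{14}$$
By (12), $z_\varepsilon\to0$ as $\varepsilon\to0$. Also $z_\varepsilon\ne0$, since otherwise (14) would give $\langle e,p\rangle\le0$ on $\Lambda$.

Take for $y$ in (14) a point of $\Lambda$ nearest to $z_\varepsilon$. Lemma 3.2 yields
$$0\ge\sigma(z_\varepsilon)-\|z_\varepsilon\|^2-\delta\|z_\varepsilon\|\ge\|z_\varepsilon\|\,(\delta-\|z_\varepsilon\|).$$
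This is false for small $\varepsilon$.

**Step 3: both $G$ and $-G$ are pseudo-monotone near $0$.** Choose $\rho>0$ so that the closed ball $B_0\subset V$ of radius $\rho$ about $0$ lies in $K$. Then $\sigma(y)\ge\rho\|y\|$ on $V$. The function
$$\psi(y)=\|y\|^2-2\sigma(y)$$
differs from $\operatorname{dist}(y,\Lambda)^2$ by a constant. It vanishes at $0$ and is at most $-\rho^2$ on $\partial B_0$.

Define $\varphi=\max\{\psi+\rho^2/2,\,0\}$ on $B_0$, and $\varphi=0$ elsewhere in $V$. This function is Lipschitz and has support in the interior of $B_0$. It is at least $\rho^2/4$ on some open ball $B\subset B_0$ about $0$.

Where $\psi$ is differentiable, $\nabla\psi(y)=2(y-p)$ with $p\in\Lambda$ nearest to $y$. Hence Lemma 3.2 gives
$$\langle G,\nabla\varphi\rangle\ge0\quad\text{a.e. in } B_0. \tag{15}$$

For a unit vector $h\in V$, put $s_h(y)=\operatorname{sgn}\langle Gy,h\rangle$, with $\operatorname{sgn}0=0$. By (2), $s_h$ is nondecreasing along every chord $L$ of $B_0$ with direction $h$. Integration by parts on $L$ gives
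$$-\int_Ls_h\,\partial_h\varphi=\int_L\varphi\,ds_h\ge0. \tag{16}$$
Integrating over all chords with this direction, we obtain
$$I(h):=-\int_{B_0}s_h(y)\,\langle\nabla\varphi(y),h\rangle\,dy\ge0.$$

We now average over directions, as in the Cauchy–Crofton formula. By orthogonal invariance there is $c_V>0$ with
$$\int_{\|h\|=1}\operatorname{sgn}\langle v,h\rangle\,h\,dh=c_V\frac{v}{\|v\|}\quad\text{for all } v\in V\setminus\{0\}.$$
Fubini's theorem and (15) give
$$\int_{\|h\|=1}I(h)\,dh=-c_V\int_{B_0}\frac{\langle G,\nabla\varphi\rangle}{\|G\|}\,dy\le0.$$
Thus $I(h)=0$ for almost every $h$.

Suppose that some $x,y\in B$ satisfy $b(x,y)<0$ and $b(y,x)<0$, and put $h_0=(y-x)/\|y-x\|$. Then $\langle Gx,h_0\rangle<0<\langle Gy,h_0\rangle$. By continuity, for all $h$ near $h_0$ and all $x'$ near $x$, the function $s_h$ rises from $-1$ to $1$ inside $B$ on the chord through $x'$. By (16), $I(h)>0$ for all such $h$, a contradiction. So no such pair exists.

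Next suppose that $x,y\in B$ satisfy $b(x,y)\le0$ and $b(y,x)<0$. If $x=0$, replace it by $-\varepsilon y$ for small $\varepsilon>0$. The second inequality persists by continuity, and the first holds because
$$b(-\varepsilon y,y)=(1+1/\varepsilon)\,b(-\varepsilon y,0)\le0.$$
We may therefore assume $Gx\ne0$. Replacing $y$ by $y-\varepsilon'Gx$ for small $\varepsilon'>0$ makes both inequalities strict, which we have excluded.

Together with (2), this shows that $\operatorname{sgn}b(x,y)=-\operatorname{sgn}b(y,x)$ on $B$. Taking $x=0$ gives $\langle Gy,y\rangle=0$. Hence
$$\langle Gy,y\rangle=0,\qquad\operatorname{sgn}\langle Gx,y\rangle=-\operatorname{sgn}\langle Gy,x\rangle\qquad\text{for all } x,y\in B. \tag{17}$$

**Step 4: construction of $A$.** For $x_1,x_2,x_3\in B$, the matrix $m_{ij}=\langle Gx_i,x_j\rangle$ is singular. This is clear if the three vectors are dependent.

Otherwise, let $W$ be their span. By (17), $P_WG$ is a continuous tangent field on a small two-dimensional sphere about $0$ in $W$. By the hairy ball theorem it vanishes at some point $w$ of that sphere. Then $\langle Gw,x_i\rangle=0$, and so $\langle Gx_i,w\rangle=0$, for $i=1,2,3$. The coordinate vector of $w$ is therefore a nonzero element of the kernel of $(m_{ij})$.

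Since the diagonal entries vanish, singularity means
$$m_{12}m_{23}m_{31}+m_{13}m_{21}m_{32}=0. \tag{18}$$

Fix $v\in B\setminus\{0\}$. On the dense open subset $O=\{x\in B:\langle Gv,x\rangle\ne0\}$ of $B$, define
$$Ax=-\frac{\langle Gv,x\rangle}{\langle Gx,v\rangle}\,Gx.$$
By (17), this is a positive multiple of $Gx$. Applying (18) to $(v,x,y)$ gives
$$\langle Ax,y\rangle=-\langle Ay,x\rangle\quad\text{for all } x,y\in O.$$
Letting $y$ range over a basis of $V$ contained in $O$ shows that $A$ is the restriction of a linear map on $V$. This map is skew-symmetric.

Now let $x\in(\Lambda\cup B)\setminus\{0\}$. Then $Gx\ne0$, and $\langle Gx,x\rangle=0$ by (13) or (17). If $y\in O$ and $\langle Gx,y\rangle>0$, then $b(x,y)>0$. By (2), $\langle Gy,x\rangle=b(y,x)<0$, and so $\langle Ax,y\rangle>0$.

By density and homogeneity, $\langle Ax,\cdot\rangle$ is a nonzero functional that is nonnegative on the half-space $\langle Gx,\cdot\rangle>0$ of $V$. Thus $Ax$ is a positive multiple of $Gx$. This proves (b), with $g(0)=1$, and shows that $A$ is invertible.

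**Step 5: the motion on $\Lambda$.** Let $\gamma$ be a trajectory in $\Lambda$, and put $\nu=\dot\gamma+G\gamma\in V$. Since $\|\gamma\|$ is constant, (13) gives $\langle\nu,\gamma\rangle=0$. By (4), $\langle\nu,q\rangle\ge0$ for all $q\in B$, so $\nu=0$ a.e. Therefore $\dot\gamma=-g(\gamma)A\gamma$, and
$$\gamma(t)=e^{-\tau(t)A}\gamma(0),\qquad\tau(t)=\int_0^tg(\gamma(r))\,dr.$$
The function $g(p)=\|Gp\|/\|Ap\|$ is continuous and positive on $\Lambda$, so $\tau(t)\to\infty$. Since the trajectory is dense in $\Lambda$, (9) follows. ∎

## Appendix-IV: Proof of Proposition 4.1

Write $d(x)=\operatorname{dist}(x,\Omega)$. It suffices to prove the estimate with $2\varepsilon$ in place of $\varepsilon$. A finite run can be continued, without increasing its mesh, so that $\sum h_k=\infty$. We consider only runs continued in this way.

A *block* is an interval of indices $[i,m)$, and its *length* is $\sum_{i\le k<m}w_k$. Call a block

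- *good* if its length is positive and its length-weighted mean is within $\varepsilon$ of $\Omega$;
- *descending* if $d(x_i)\ge\varepsilon$ and $d(x_m)\le\varepsilon/2$.

*Claim.* There are $\mu\in(0,1]$ and $L<\infty$ such that every run of mesh at most $\mu$, with $x_0\in D$ and $d(x_0)\ge\varepsilon$, has an initial block of length at most $L$ that is good or descending.

Suppose not. For each $j$, choose a counterexample with $\mu=1/j$ and $L=j$. After passing to a subsequence, the initial points converge to some $x\in D$. By Theorem 3.3 there is $T>0$ for which one of the following holds: either $d(\gamma_x(T))<\varepsilon/2$, or $\gamma_x|_{[0,T]}$ has positive length and its arc length mean is within $\varepsilon/2$ of $\Omega$.

Cut the $j$th run at the first index $m$ with $t_m\ge T$. By Corollary 3.1, the endpoints, the lengths and the sums $\sum_{k<m}w_kx_k$ converge respectively to
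$$\gamma_x(T),\qquad\int_0^T\|\dot\gamma_x\|\,dt,\qquad\int_0^T\|\dot\gamma_x\|\,\gamma_x\,dt.$$
For large $j$, the block $[0,m)$ is therefore descending or good and has length at most $j$. This contradiction proves the claim.

Let $M=1+\max_D\|F\|$ and $R=\max_Dd$. Choose $m_0>0$ such that $\|x-S_1x\|\ge m_0$ for all $x\in D$ with $d(x)\ge\varepsilon/4$. Let $\bar\lambda\le\min\{\mu,\varepsilon/(4M)\}$.

Partition the indices $0,\dots,n-1$ from left to right. If $d(x_i)<\varepsilon$, take the singleton $\{i\}$. Otherwise take the block starting at $i$ that the claim provides. The last block may be cut short at $n$. Let $N$ be the number of complete descending blocks. Since $d$ is convex,
$$\ell_n\,d(\bar x_n)\le\varepsilon\ell_n+RL(N+1). \tag{19}$$

To bound $N$, put $\Psi_k=\max\{d(x_k),\varepsilon/2\}^2$ and let $k<n$. If $d(x_k)\le\varepsilon/4$, then $\Psi_{k+1}=\Psi_k$, because $w_k\le\bar\lambda M\le\varepsilon/4$. Otherwise, (6) with $q=P_\Omega x_k$ and (8) give
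$$\Psi_{k+1}-\Psi_k\le h_k\lambda_kM^2\le\frac{\bar\lambda M^2}{m_0}\,w_k.$$
Across each descending block, $\Psi$ drops by at least $3\varepsilon^2/4$. Hence
$$\frac34\varepsilon^2N\le R^2+\varepsilon^2+\frac{\bar\lambda M^2}{m_0}\,\ell_n.$$

Decrease $\bar\lambda$ so that $4RL\bar\lambda M^2\le3m_0\varepsilon^3$. Substituting in (19) gives
$$d(\bar x_n)\le2\varepsilon+\frac{RL}{\ell_n}\left(1+\frac{4(R^2+\varepsilon^2)}{3\varepsilon^2}\right).$$
This is the required estimate. ∎

## References

1. F. Alvarez and J. Peypouquet. Asymptotic almost-equivalence of abstract evolution systems. arXiv:0904.2157, 2009.
2. J.-B. Baillon and H. Brézis. Une remarque sur le comportement asymptotique des semigroupes non linéaires. *Houston Journal of Mathematics*, 2:5–7, 1976.
3. J. Y. Bello Cruz and A. N. Iusem. Convergence of direct methods for paramonotone variational inequalities. *Computational Optimization and Applications*, 46:247–263, 2010.
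4. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
5. M. Bianchi, N. Hadjisavvas, and S. Schaible. On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. *Journal of Convex Analysis*, 10(1):149–168, 2003.
6. G. Borg. A condition for the existence of orbitally stable solutions of dynamical systems. *Kungliga Tekniska Högskolans Handlingar*, 153, 1960.
7. R. I. Boţ, E. R. Csetnek, and P. T. Vuong. The forward–backward–forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *European Journal of Operational Research*, 287(1):49–60, 2020.
8. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
9. R. E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *Journal of Mathematical Analysis and Applications*, 61:159–164, 1977.
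10. Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148(2):318–335, 2011.
11. J.-P. Crouzeix and J. A. Ferland. Criteria for differentiable generalized monotone maps. *Mathematical Programming*, 75:399–406, 1996.
12. J.-P. Crouzeix, P. Marcotte, and D. Zhu. Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities. *Mathematical Programming*, 88:521–539, 2000.
13. C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 13:97–106, 1973.
14. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
15. E. M. Gafni and D. P. Bertsekas. Two-metric projection methods for constrained optimization. *SIAM Journal on Control and Optimization*, 22:936–964, 1984.
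16. P. Hartman and C. Olech. On global asymptotic stability of solutions of differential equations. *Transactions of the American Mathematical Society*, 104:154–178, 1962.
17. S. Karamardian. Complementarity problems over cones with monotone and pseudomonotone maps. *Journal of Optimization Theory and Applications*, 18:445–454, 1976.
18. Y. Kōmura. Nonlinear semi-groups in Hilbert space. *Journal of the Mathematical Society of Japan*, 19:493–507, 1967.
19. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.
20. M. Longinetti, P. Manselli, and A. Venturi. On steepest descent curves for quasi convex families in $\mathbb R^n$. *Mathematische Nachrichten*, 288:420–442, 2015.
21. J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26:347–374, 1977.
22. A. S. Nemirovski and D. B. Yudin. Cesàro convergence of the gradient method of approximating saddle points of convex-concave functions. *Doklady Akademii Nauk SSSR*, 239:1056–1059, 1978.
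23. D. R. Sahu. A unified framework for three accelerated extragradient methods and further acceleration for variational inequality problems. Preprint, https://doi.org/10.21203/rs.3.rs-552362/v1, 2021.
24. M. V. Solodov and B. F. Svaiter. A new projection method for variational inequality problems. *SIAM Journal on Control and Optimization*, 37:765–776, 1999.
25. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.
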